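# SMALL DIVISORS AND THE RATE OF ERGODIC CONVERGENCE FOR THE MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable monotone linear complementarity problem, Subramanian showed that weighted means of a regularized projection iteration converge to a solution. We determine how fast they approach their limit. Let $N$ be the number of variables and $S_n$ the sum of the first $n$ step sizes. Suppose that the tails of the discretization and regularization errors are $O(S_n^{-3})$, as they are for harmonic steps with power-law regularization. For rational data the worst-case order is then exactly $S_n^{-2/\lfloor N/2\rfloor}$ if $N\ge6$, and $S_n^{-1}\log S_n$ if $N=4,5$. The proof rests on Schmidt's theorem on linear forms with algebraic coefficients. For real data and arbitrary starting points, convergence can be arbitrarily slow precisely when $N\ge5$. The distance from the means to the solution set, by contrast, is always $O(1/S_n)$.

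## § 1. Introduction

Let $M$ be a positive semidefinite, not necessarily symmetric, matrix of order $N\ge2$, and let $F(x)=Mx+q$. The problem LCP$(M,q)$ asks for $z\ge0$ with $F(z)\ge0$ and $\langle z,F(z)\rangle=0$. We assume that its solution set $\bar S$ is nonempty. The iteration

$$x^{n+1}=\mathbb P_n(x^n):=\{(1-\alpha_n\varepsilon_n)x^n-\alpha_nF(x^n)\}_+,\qquad x^0\ge0,\tag{1.1}$$

need not converge, and one passes to the means

$$y^n=\frac1{S_n}\sum_{j=1}^n\alpha_jx^j,\qquad S_n=\sum_{j=1}^n\alpha_j .$$

Throughout the paper the parameters are *admissible*, by which we mean

$$0<\alpha_n<1,\quad 0\le\varepsilon_n\le1,\quad \sum\alpha_n=\infty,\quad \sum\beta_n<\infty,\quad\text{where }\beta_n=\alpha_n^2+\alpha_n\varepsilon_n .$$

It is proved in [Subramanian, 1986], with $x^0=0$, $\alpha_n/\varepsilon_n\downarrow0$ and a shift of the index, that $y^n$ tends to some $y^*\in\bar S$. That paper closes by observing that the method is very slow. We ask for the true order of $\|y^n-y^*\|$.

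Convergence theorems of this type go back to [Baillon, 1975] and [Bruck, 1977]. The rates known for averaged iterates, as in [Nemirovski, 2004] or [Gu and Yang, 2019], concern gap functions and residuals. For (1.1) the residual is $O(1/S_n)$, and the error bound of [Mangasarian and Shiau, 1986] turns this into $\operatorname{dist}(y^n,\bar S)=O(S_n^{-1/2})$. Such estimates do not control motion along $\bar S$. In infinite dimensions even the linear ergodic theorem has no rate [Krengel, 1978], and the quantitative form of Baillon's theorem in [Kohlenbach, 2012] is a metastability bound. For the corresponding flows, the limiting motion is almost periodic [Dafermos and Slemrod, 1973], and for projected saddle point dynamics it solves a linear equation on a face [Holding and Lestas, 2017]. These last results are qualitative, and the decomposition in § 2 is a quantitative counterpart of them. We know of no earlier rate for $\|y^n-y^*\|$ that covers general monotone problems with nonunique solutions.

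The answer depends on the dimension and on the arithmetic nature of $M$. Put

$$m=\lfloor N/2\rfloor,\qquad \tau_n=\sum_{j\ge n}\beta_j,\qquad \bar\tau_n=\frac1{S_n}\sum_{j=1}^n\alpha_j\tau_j,$$

$$\Lambda_N(S)=\begin{cases}1/S,&N\le3,\\ \log(2+S)/S,&N=4,5,\\ S^{-2/m},&N\ge6.\end{cases}$$

In § 2 we prove that $\operatorname{dist}(y^n,\bar S)=O(1/S_n)$, without strict complementarity. We also prove that

$$\|y^n-y^*\|=O(\Lambda_N(S_n)+\bar\tau_n)\tag{1.2}$$

if $N\le4$ or the entries of $M$ are algebraic.

In § 3 we show that both terms are needed, with rational data and $x^0=0$. The first is attained when $N\ge4$ and $\tau_n=O(S_n^{-2/m})$, and the second when $N\ge3$ and $\alpha_n\le\varepsilon_n$. If $\tau_n=O(S_n^{-3})$, no rate at all holds for real matrices of order five with arbitrary $x^0$, or of order six with $x^0=0$. All these conditions on the parameters hold for $\alpha_n=1/(n+k)$, $\varepsilon_n=(n+k)^{-1/2}$, $k\ge2$. In § 4 we deduce that, for rational data and $N\ge4$, the best power of $n$ obtainable under Subramanian's conditions is $n^{-1/(m+1)}$, up to logarithms.

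The picture behind the proofs is as follows. The iterates wind around a torus whose centre is near $\bar S$. The centre is pushed whenever the orbit visits the small part of the torus that violates a constraint. How often this happens is a question of Diophantine approximation.

A word on notation. Norms are Euclidean unless marked otherwise. For an index set $I$, the vector $x_I$ is $x$ with its entries outside $I$ replaced by zero. For $\theta$ in the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $|\theta|$ is the distance from $\theta$ to $0$. The letters $c,C$ denote positive constants, independent of the iteration index, which may change from line to line. Proofs end with ▮.

## § 2. Upper Bounds

Our first tool is a standard stability estimate; compare [Subramanian, 1986, Proposition 2.3].

**2.1. Proposition.** *For any sequence $\{Z^j\}$ and any $k\ge n$,*

$$\|x^k-Z^k\|\le e^{\|M\|^2\sum\alpha_j^2}\Big(\|x^n-Z^n\|+\sum_{j=n}^{k-1}\|Z^{j+1}-\mathbb P_j(Z^j)\|\Big).$$

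*In particular, $\{x^n\}$ is bounded.*

*Proof.* Monotonicity gives $\|(1-\alpha_j\varepsilon_j)v-\alpha_jMv\|^2\le(1+\alpha_j^2\|M\|^2)\|v\|^2$. Thus $\mathbb P_j$ has Lipschitz modulus at most $e^{\alpha_j^2\|M\|^2}$, and the estimate follows by induction. For boundedness take $Z^j=z\in\bar S$, for which $\|z-\mathbb P_j(z)\|\le\alpha_j\varepsilon_j\|z\|$. ▮

The arithmetic input is the following theorem [Schmidt, 1970].

**2.2. Theorem.** (*W. M. Schmidt*). *Let the entries of $\omega\in\mathbb R^d$ be algebraic and linearly independent over $\mathbb Q$. For each $\eta>0$ there is $c>0$ such that $|\langle k,\omega\rangle|\ge c\|k\|^{-(d-1)-\eta}$ for all nonzero $k\in\mathbb Z^d$.*

We use it through a consequence whose proof follows the usual Fourier method of discrepancy theory [Kuipers and Niederreiter, 1974].

**2.3. Proposition.** *Let $\omega$ be as in Theorem 2.2, or let $d=1$ and $\omega\ne0$. There are $c,C$, depending only on $\omega$, such that for $0<r\le1$, $\theta\in\mathbb T^d$ and every interval $E$ of length $T\ge Cr^{-d}$,*

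$$cTr^d\le\operatorname{meas}\{t\in E:|\theta+t\omega|\le r\}\le CTr^d .$$

*Proof.* In both cases

$$|\langle k,\omega\rangle|\ge c\|k\|^{-d+1/2},\qquad k\in\mathbb Z^d\setminus\{0\}.\tag{2.1}$$

For $Q\ge1$, the $O(Q^d)$ numbers $\langle k,\omega\rangle$ with $\|k\|\le Q$ are therefore at least $cQ^{-d+1/2}$ apart. Hence

$$\sum_{0<\|k\|\le Q}|\langle k,\omega\rangle|^{-1}\le CQ^{d-1/2}\log(2Q)\le CQ^d .$$

Take a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Regard $\chi_r=\chi(\cdot/r)$ as a function on $\mathbb T^d$. Its Fourier coefficients are $r^d\hat\chi(rk)$, where $\hat\chi$ decreases rapidly and $\hat\chi(0)>0$. Integrating termwise and summing over dyadic ranges of $r\|k\|$, we find

$$\Big|\int_E\chi_r(\theta+t\omega)\,dt-Tr^d\hat\chi(0)\Big|\le2r^d\sum_{k\ne0}\frac{|\hat\chi(rk)|}{|\langle k,\omega\rangle|}\le C.$$

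Apply this with $r$ and with $r/2$. ▮

We next decompose the iterates. The set $\bar S$ is convex, so by averaging we can choose $z\in\bar S$ for which both $z$ and $w=F(z)$ have the largest possible supports. Call these supports $I$ and $J$, and let $K$ consist of the remaining indices. Every solution $z'$ satisfies $z'_K=F(z')_K=0$.

Let $W$ be the largest subspace of

$$\{p:\ p=p_I,\ (M+M^T)p=0,\ (Mp)_K=0\}$$

that is invariant under $p\mapsto(Mp)_I$, and let $A$ be the restriction of this map to $W$. Then $A$ is skew-symmetric, and $Mp=Ap+(Mp)_J$ for $p\in W$. Let $H=\{v:v_J=0,\ v\perp W\}$. For $p\in W$ and $v\in H$,

$$\langle p,Mv\rangle=-\langle Mp,v\rangle=0.$$

Consequently $Gv:=(Mv)_{I\cup K}$ maps $H$ into itself. Write

$$x^n=z+p^n+h^n,\qquad h^n=v^n+x^n_J,\qquad p^n\in W,\quad v^n\in H.$$

Since $\|x^{n+1}-x^n\|\le C\alpha_n$, we can put (1.1) in the implicit form

$$x^{n+1}=x^n-\alpha_n(F(x^{n+1})-\lambda^n)+O(\beta_n),\qquad\lambda^n\ge0,\quad\langle\lambda^n,x^{n+1}\rangle=0.\tag{2.2}$$

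Set $t_n=S_{n-1}$ and

$$g_n=\langle z,\lambda^n\rangle+\langle w,x^{n+1}\rangle,\qquad\sigma_n=\alpha_ng_n+\beta_n,$$

$$\gamma_n=\sigma_n+\alpha_n\|v^{n+1}\|,\qquad\Gamma_n=\sum_{j\ge n}\gamma_j .$$

Note that $\|\lambda^n_I\|+\|x_J^{n+1}\|\le Cg_n$, and so $\alpha_n\|h^{n+1}\|\le C\gamma_n$. Projecting (2.2) on $W$ and on $H$ gives

$$p^{n+1}=p^n-\alpha_nAp^n+O(\sigma_n)=e^{-\alpha_nA}p^n+O(\sigma_n),\tag{2.3}$$

$$v^{n+1}=v^n-\alpha_n(Gv^{n+1}-\lambda_K^n)+O(\sigma_n).\tag{2.4}$$

Here $v^n_K=x^n_K\ge0$ and $\langle\lambda^n_K,v^{n+1}\rangle=0$. Taking inner products of (2.4) with $v^{n+1}$ and with $\lambda^n_K$, we obtain

$$\|v^{n+1}\|^2+\alpha_n\langle v^{n+1},Mv^{n+1}\rangle\le(\|v^n\|+C\sigma_n)\|v^{n+1}\|,\tag{2.5}$$

$$\|v^{n+1}\|\le\|v^n\|+C\sigma_n,\qquad\alpha_n\|\lambda^n_K\|\le C(\alpha_n\|v^{n+1}\|+\sigma_n).\tag{2.6}$$

Our task is to estimate $\Gamma_n$. The first lemma disposes of the component in $H$, and with it the degenerate indices $K$.

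**2.4. Lemma.** *For all large $n$,*

$$\sum_{j\ge n}\alpha_j\|v^{j+1}\|\le C\Big(\|v^n\|+\sum_{j\ge n}\sigma_j\Big).$$

*Proof.* We show first that if $v\in H$, $v_K\ge0$ and $\mu=\mu_K\ge0$, then

$$\|v\|+\|\mu\|\le C\big(\|Gv-\mu\|+\|(M+M^T)v\|\big).\tag{2.7}$$

By homogeneity and compactness it suffices to show that $v=\mu=0$ when the right side vanishes. In that case $(Mv)_I=0$, $(Mv)_K=\mu$ and $\langle v,\mu\rangle=\langle v,Mv\rangle=0$. So $z+sv\in\bar S$ for small $s>0$, and the choice of $z$ forces $v_K=\mu=0$. Then $v\in W\cap H=\{0\}$.

We claim next that there is an integer $T$ with the following property. If $n\ge T$ and $n'$ is the first index with $t_{n'}\ge t_n+T$, then

$$\|v^{n'}\|\le(1-1/T)\|v^n\|+T\sum_{n\le j<n'}\sigma_j .\tag{2.8}$$

Otherwise choose for each $T$ an $n\ge T$ violating (2.8), and let $T\to\infty$. By (2.6), the sum in (2.8) is $o(\|v^n\|)$, and $\|v^j\|/\|v^n\|\to1$ uniformly for $n\le j\le n'$. Summing (2.5) then gives

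$$\sum_{n\le j<n'}\alpha_j\langle v^{j+1},Mv^{j+1}\rangle=o(\|v^n\|^2).$$

Let $u_T$ be piecewise linear with $u_T(t_j-t_n)=v^j/\|v^n\|$, and let $\mu_T=\lambda_K^j/\|v^n\|$ on $[t_j-t_n,\,t_{j+1}-t_n)$. By (2.4) and (2.6), the increments of $u_T$ and of $\int_0^t\mu_T$ over an interval of length $s$ are at most $Cs+o(1)$. The step sizes tend to zero. Along a subsequence we therefore obtain locally uniform Lipschitz limits $u:[0,\infty)\to H$ and $\int_0^t\mu$, with

$$\dot u=-Gu+\mu,\quad u_K\ge0,\quad\mu=\mu_K\ge0,\quad(M+M^T)u=0,\quad\|u\|=1.$$

Apply (2.7) to $\int_0^tu$ and $\int_0^t\mu$. The right side is bounded in $t$, so the nonnegative functions $u_K$ and $\mu$ are integrable on $[0,\infty)$. A locally uniform limit $\tilde u$ of translates $u(s+\cdot)$, $s\to\infty$, thus satisfies $\tilde u_K=0$ and $\dot{\tilde u}=-G\tilde u$. Hence $(M\tilde u)_K=0$ and $\dot{\tilde u}=-(M\tilde u)_I$. By the definition of $W$, the span of the values of $\tilde u$ lies in $W$. But these values are unit vectors of $H$. This contradiction proves (2.8).

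Finally put $n_0=n$ and $n_{i+1}=n_i'$. From (2.8),

$$\sum_i\|v^{n_i}\|\le T\|v^n\|+T^2\sum_{j\ge n}\sigma_j.$$

Each block has duration at most $T+1$, and (2.6) bounds $\|v^j\|$ within it. The lemma follows. ▮

For $p\in W$ put $\ell_i(p)=-p_i/z_i$ if $i\in I$, and $\ell_i(p)=-(Mp)_i/w_i$ if $i\in J$. Thus

$$(z+p)_i=z_i(1-\ell_i(p))\quad(i\in I),\qquad F(z+p)_i=w_i(1-\ell_i(p))\quad(i\in J).\tag{2.9}$$

The worst violation along the free orbit of $p$ is

$$\delta(p)=\sup\big(\{0\}\cup\{\ell_i(e^{-tA}p)-1:\ t\in\mathbb R,\ i\in I\cup J\}\big).$$

This function is Lipschitzian and invariant under $e^{-tA}$.

**2.5. Lemma.** *We have $\Gamma_1<\infty$, and for all large $n$,*

$$\Gamma_n\le C(\delta(p^n)+\|h^n\|+\tau_n).$$

*Proof.* Let $0<\eta\le1$, and let $\pi\in W$ satisfy $\|\pi\|\le\|p^n\|$ and $\ell_i(e^{-tA}\pi)\le1-\eta/2$ for all $i,t$. For $j\ge n$ put $\pi^j=e^{-(t_j-t_n)A}\pi$ and $u^j=x^j-z-\pi^j$. By (2.2),

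$$u^{j+1}=u^j-\alpha_j\big(Mu^{j+1}+F(z+\pi^{j+1})_J-\lambda^j\big)+O(\beta_j).$$

By (2.9),

$$\langle F(z+\pi^{j+1})_J-\lambda^j,u^{j+1}\rangle=\langle F(z+\pi^{j+1})_J,x^{j+1}\rangle+\langle\lambda^j,z+\pi^{j+1}\rangle\ge\tfrac12\eta g_j .$$

Therefore

$$\|u^{j+1}\|^2+\tfrac12\eta\alpha_jg_j\le(\|u^j\|+C\beta_j)\|u^{j+1}\|.$$

This gives first $\|u^j\|\le\|u^n\|+C\tau_n$. Using $2\|u^j\|\|u^{j+1}\|\le\|u^j\|^2+\|u^{j+1}\|^2$ and summing, we then get

$$\eta\sum_{j\ge n}\alpha_jg_j\le C(\|u^n\|+\tau_n)^2.\tag{2.10}$$

The choice $\pi=0$, $\eta=1$, together with Lemma 2.4, shows that $\Gamma_1<\infty$.

Now let $\eta=2(\delta(p^n)+\|h^n\|+\tau_n)$. If $\eta>1$, the assertion follows from $\Gamma_n\le\Gamma_1$. Otherwise $\pi=(1-\eta)p^n$ is allowed, because $(1-\eta)(1+\eta/2)\le1-\eta/2$. For this choice $\|u^n\|\le C\eta$, so (2.10) gives $\sum_{j\ge n}\alpha_jg_j\le C\eta$. Apply Lemma 2.4 once more. ▮

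The next lemma shows that a violation cannot persist for long. It is here that the dimension enters.

**2.6. Lemma.** *Suppose that $\ker A\ne\{0\}$, and that $N\le4$ or $M$ has algebraic entries. There are $\eta\in(0,1)$ and $C_1$ such that, for all large $n$,*

$$\tau_n\le\eta\Gamma_n\quad\text{and}\quad t_k-t_n\ge C_1\Gamma_n^{-m/2}\quad\Longrightarrow\quad\Gamma_k\le(1-\eta)\Gamma_n .$$

*Proof.* Let $\omega_1,\dots,\omega_d$ be a $\mathbb Z$-basis of the group generated by the imaginary parts of the eigenvalues of $A$. Since $\ker A\neq\{0\}$, we have $2d+1\le\dim W\le|I|$. Hence

$$d\le m,\qquad\text{and}\qquad d\le m-1\ \text{ if }J\ne\emptyset.\tag{2.11}$$

If $N\le4$ then $d\le1$. If $M$ is algebraic then so is $\omega$, because the eigenvalues of $A$ are eigenvalues of a principal submatrix of $M$. Thus Proposition 2.3 applies. When $d=0$ the torus is a point, and the conclusion of that proposition is trivial.

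Write $\Gamma=\Gamma_n$, which is small, and $T=t_k-t_n$. Suppose that the hypotheses hold but $\sum_{n\le j<k}\gamma_j<\eta\Gamma$. The constants below do not depend on $\eta$ or $C_1$.

As $\alpha_j\|h^{j+1}\|\le C\gamma_j$, there is $l>n$ with $t_l\le t_n+2$ and $\|h^l\|\le C\eta\Gamma$. By (2.3) and (2.6),

$$\|p^j-e^{-(t_j-t_n)A}p^n\|+\|v^j\|\le C\eta\Gamma,\qquad l\le j\le k.\tag{2.12}$$

Lemma 2.5 at the index $l$ gives $(1-\eta)\Gamma\le C(\delta(p^n)+\eta\Gamma)$. For small $\eta$, therefore, $\delta(p^n)\ge3c_0\Gamma$ with a constant $c_0>0$.

Choose $i$ realizing $\delta(p^n)$. We can write $\ell_i(e^{-(t-t_n)A}p^n)=\Phi(t\omega)$, where $\Phi$ is a trigonometric polynomial on $\mathbb T^d$ whose second derivatives are bounded independently of $n$. At a maximum point $\theta_0$ we have $\Phi\ge1+3c_0\Gamma$ and $\nabla\Phi=0$. So $\Phi\ge1+2c_0\Gamma$ within distance $c\sqrt\Gamma$ of $\theta_0$.

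Take $r=c'\sqrt\Gamma$ with a sufficiently small constant $c'$. By (2.11) and Proposition 2.3, for large $C_1$ the set of $t\in[t_n+2,\,t_k-1]$ with $|t\omega-\theta_0|\le r$ has measure at least $cTr^d$. It therefore contains at least $cTr^{d-1}$ points that are more than $3r$ apart. These are the left ends of disjoint intervals $E\subset[t_l,t_k]$ of length $3r$. By (2.12), for small $\eta$,

$$\ell_i(p^j)\ge1+c_0\Gamma\qquad\text{whenever }t_j\in E.$$

Also $\alpha_j\le\sqrt{\tau_n}\le\sqrt{\eta\Gamma}\le r$ for $j\ge n$. So the first and last indices $j_0,j_1$ with $t_j\in E$ satisfy $t_{j_1}-t_{j_0}\ge r$.

If $i\in I$, then (2.9) and (2.12) give $x_i^{j_0}\le-c_0z_i\Gamma+C\eta\Gamma$, which is negative for small $\eta$. This is impossible, so $i\in J$.

Now (2.2) and (2.9) give

$$x_i^{j+1}\ge x_i^j+c\alpha_j\Gamma-C\gamma_j,\qquad j_0\le j<j_1.$$

With $\gamma(E)=\sum_{j_0\le j<j_1}\gamma_j$, it follows that $x_i^{j+1}\ge c\Gamma(t_{j+1}-t_{j_0})-C\gamma(E)$. Multiply by $\alpha_j$ and sum:

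$$C\gamma(E)\ge\sum_{j_0\le j<j_1}\alpha_jx_i^{j+1}\ge c\Gamma r^2-Cr\gamma(E).$$

Thus $\gamma(E)\ge c\Gamma^2$ for each $E$. Adding over the intervals gives $\Gamma\ge cTr^{d-1}\Gamma^2$. By (2.11),

$$T\le C\Gamma^{-(d+1)/2}\le C\Gamma^{-m/2}.$$

For large $C_1$ this is a contradiction. ▮

We come to the main upper bound.

**2.7. Theorem.** *Let $M$ be positive semidefinite, let $\bar S\ne\emptyset$, and let the parameters be admissible. For every $x^0\ge0$ the means converge to some $y^*\in\bar S$, and*

$$\operatorname{dist}(y^n,\bar S)\le C/S_n .$$

*If moreover $N\le4$ or the entries of $M$ are algebraic, then*

$$\|y^n-y^*\|\le C(\Lambda_N(S_n)+\bar\tau_n).$$

*Proof.* Split $p^j=p_0^j+p_1^j$ along $W=\ker A\oplus\operatorname{range}A$. By (2.3), $p_0^j$ has a limit $p_0^*$, and $\|p_0^j-p_0^*\|\le C\Gamma_j$. Summing (2.3) shows that $A\sum_{j\le n}\alpha_jp^j$ is bounded, and hence so is $\sum_{j\le n}\alpha_jp_1^j$. Further, $\sum_{j\ge1}\alpha_j\|h^j\|\le C\Gamma_1$. With $y^*=z+p_0^*$ we conclude that

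$$\operatorname{dist}(y^n,z+\ker A)\le\frac C{S_n},\qquad\|y^n-y^*\|\le\frac C{S_n}\Big(1+\sum_{j=1}^n\alpha_j\Gamma_j\Big)\to0.\tag{2.13}$$

We have $y^n\ge0$, and summing (1.1) gives $F(y^n)_i\ge-C/S_n$ for every $i$. The polyhedron

$$\{x\in z+\ker A:\ x\ge0,\ F(x)\ge0\}$$

contains $z$ and lies in $\bar S$. By [Hoffman, 1952], the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation of its constraints. This proves the first assertion.

If $\ker A=\{0\}$, the second assertion follows from the first inequality in (2.13). Otherwise define step functions $\Gamma(t)=\Gamma_j$ and $\tau(t)=\tau_j$ on $[t_j,t_{j+1})$. Let $t$ be large, and suppose that $\tau(t/2)\le\eta\Gamma(t)$. Then Lemma 2.6 applies throughout $[t/2,t]$. For $i\ge0$, the part of this interval on which

$$(1-\eta)^{-i}\Gamma(t)\le\Gamma(\cdot)<(1-\eta)^{-i-1}\Gamma(t)$$

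has length at most $C(1-\eta)^{im/2}\Gamma(t)^{-m/2}$. Summing over $i$ gives $t\le C\Gamma(t)^{-m/2}$. So, whether or not $\tau(t/2)\le\eta\Gamma(t)$,

$$\Gamma(t)\le C\big((1+t)^{-2/m}+\tau(t/2)\big).$$

Integrate over $[0,S_n]$ and substitute in (2.13). ▮

## § 3. Lower Bounds

The data of our examples carry a small factor $\kappa\in(0,1]$. In this section we accordingly write

$$a_j=\kappa\alpha_j,\qquad t_j=\kappa S_{j-1}.$$

An example extends to any larger dimension by padding $M$ and $q$ with zeros. We first describe a device that carries the iterates from the origin to a neighbourhood of a prescribed point.

**3.1. Lemma.** *Let $b\in\mathbb R_+^k$ with $\|b\|\ge1$, and let $L$ be an affine map of $\mathbb R^k$ with skew-symmetric linear part. For $x=(X,s)\in\mathbb R^k\times\mathbb R$ and $\mu>0$ put*

$$F(X,s)=\kappa\big(\mu L(X)-sb,\ \langle b,X\rangle-\|b\|^2\big).\tag{3.1}$$

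*Let $x^0=0$, and let $n_0$ be the first index with $t_{n_0}\ge5$. As $\kappa,\mu\to0$, the iterates up to $n_0$ remain bounded, $X^{n_0}\to2b$, and eventually $s^{n_0}=0$. This holds uniformly for $b$ and $L$ in bounded sets.*

*Proof.* Put

$$Z(t)=\big((1-\cos\|b\|t)\,b,\ \|b\|\sin\|b\|t\big)\qquad\text{for }0\le t\le\pi/\|b\|,$$

and $Z(t)=(2b,0)$ afterwards. Direct substitution gives

$$\|Z(t_{j+1})-\mathbb P_j(Z(t_j))\|\le C\big(a_j^2+\mu a_j+\alpha_j\varepsilon_j\min(1,t_j)\big),$$

except for the step containing $\pi/\|b\|$, which has an additional error $O(\kappa)$. By dominated convergence, the sum of these errors over $j<n_0$ tends to zero. Since $x^1=O(\kappa)$, Proposition 2.1 gives $x^j-Z(t_j)\to0$ uniformly for $1\le j\le n_0$. For $4\le t_j<5$ we then have $s^j$ small and $s^{j+1}\le\{s^j-a_j/2\}_+$. Hence $s^{n_0}=0$. ▮

Note that (3.1) has a skew-symmetric matrix, and that $n_0\to\infty$ and $\tau_{n_0}\to0$ as $\kappa\to0$.

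**3.2. Theorem.** *Let $N\ge4$ and $\tau_n=O(S_n^{-2/m})$. There is a solvable problem of order $N$, with rational data and skew-symmetric $M$, such that for $x^0=0$ and all $n\ge1$,*

$$c\Lambda_N(S_n)\le\|y^n-y^*\|\le C\Lambda_N(S_n).$$

*Moreover, every convex combination of $x^1,\dots,x^n$ is at distance at least $cS_n^{-2/m}$ from $y^*$.*

*Proof.* We may assume $N=2d+2$, where $d=m-1\ge1$. We shall construct a problem in which one coordinate $\xi^n$ of $x^n$ converges to a limit $\xi^*$ and

$$\xi^*-\xi^n\ge cS_n^{-2/m},\qquad n\ge1.\tag{3.2}$$

Then $\xi^*$ is the corresponding coordinate of $y^*$, and both lower bounds follow by averaging (3.2). The upper bound is Theorem 2.7, since the hypothesis gives $\bar\tau_n=O(\Lambda_N(S_n))$.

*Step 1. The frequencies.* If $p=u_1^2+u_2^2$ and $p'=v_1^2+v_2^2$, the matrix

$$\begin{pmatrix}u_1+v_1&u_2+v_2\\v_2-u_2&u_1-v_1\end{pmatrix}$$

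has singular values $|\sqrt p\pm\sqrt{p'}|$. Form an integer block diagonal matrix $B$ of order $d$ from such blocks, using distinct primes congruent to $1$ modulo $4$, and one block $(1)$ if $d$ is odd. Its singular values are algebraic and linearly independent over $\mathbb Q$. They are the rotation frequencies of

$$\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}$$

on $d$ mutually orthogonal invariant planes.

Rational orthogonal matrices are dense in the orthogonal group. Conjugating by one of them, we obtain a rational skew-symmetric matrix $\Omega$ whose invariant planes are as close as we please to coordinate planes. With $\mathbf 1=(1,\dots,1)\in\mathbb R^{2d}$, we may thus assume that the components of $\mathbf 1$ in these planes have lengths $\nu_k>0$, and that

$$\|e^{t\Omega}\mathbf 1\|_\infty\le3/2\qquad\text{for all }t.$$

Indeed, for coordinate planes $\nu_k=\sqrt2$ and the supremum is $\sqrt2$.

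*Step 2. The problem.* Use (3.1) with $X=(u,\xi)\in\mathbb R^{2d}\times\mathbb R$ and

$$b=(\mathbf 1,1),\qquad L(X)=\big(\Omega(u-(2-\rho)\mathbf 1),\,0\big),\qquad|\rho-\rho_0|\le0.01,\qquad\rho_0=\frac{2d+1}{4d}.$$

The points with $u=(2-\rho)\mathbf 1$, $s=0$ and $\xi$ large are solutions.

Identify the $k$-th plane isometrically with $\mathbb C$, so that $-\mu\Omega$ is multiplication by $i\omega_k$ and $-\mathbf 1$ has component $\nu_k$. Let $\zeta_k$ be the component of $u-(2-\rho)\mathbf 1$. Define

$$f(X)=\|b\|^2-\langle b,X\rangle=\sum_k\nu_k\operatorname{Re}\zeta_k-\xi+1-2d+2d\rho .$$

Let $V(X)\ge f(X)$ be the same expression with $|\zeta_k|$ in place of $\operatorname{Re}\zeta_k$. By *free motion* we mean $\dot\zeta_k=i\omega_k\zeta_k$, $\dot\xi=0$. It preserves $V$.

At $X=2b$ we have $\zeta_k=-\rho\nu_k$ and $V=4d(\rho-\rho_0)$. Since $\rho\le0.76$, all entries of $X$ along the free motion from $2b$ are at least $2-\frac52\rho\ge0.1$. By Lemma 3.1 we can fix a small rational $\mu$ such that the following hold for all small $\kappa$ and all $\rho$:

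- $s^{n_0}=0$ and $|\zeta_k^{n_0}|\ge\nu_k/4$;
- all entries along the free motion from $X^{n_0}$ are at least $0.05$;
- $|V(X^{n_0})-4d(\rho-\rho_0)|\le0.02$.

We shall take $\delta\in(0,0.01)$ small, and then $\kappa$ small and rational. Since $V(X^{n_0})$ is continuous in $\rho$, we can then choose a rational $\rho$ with

$$\delta\le V(X^{n_0})\le2\delta.$$

Until these choices are made, constants are independent of $\delta$, $\kappa$ and $\rho$.

*Step 3. The limiting torus.* Let $Z(t)$ be the free motion through $X^{n_0}$ at time $t_{n_0}$, with $\xi$ increased by $2\delta$ and with $s=0$. Along it $f\le0$, so $\|Z(t_{j+1})-\mathbb P_j(Z(t_j))\|\le C\beta_j$. By Proposition 2.1,

$$\|x^j-Z(t_j)\|\le C(\delta+\tau_{n_0}),\qquad j\ge n_0.\tag{3.3}$$

Thus $X^j>0$ and $|\zeta_k^j|\ge c$ for $j\ge n_0$. The projection does not act on $X$, and we have

$$\zeta_k^{j+1}=e^{i\omega_ka_j}\zeta_k^j-\nu_k\pi_j+O(\beta_j),\qquad\xi^{j+1}=\xi^j+\pi_j+O(\beta_j),\tag{3.4}$$

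where $\pi_j=a_js^j\ge0$ and

$$s^{j+1}=\{(1-\alpha_j\varepsilon_j)s^j+a_jf(X^j)\}_+ .\tag{3.5}$$

Put $D_n=\sum_{j\ge n}\pi_j$. By (3.3) and (3.4), $D_{n_0}\le C(\delta+\tau_{n_0})$, and there are $\xi^*$ and $\zeta_k^*\ne0$ such that

$$|\xi^*-\xi^n-D_n|\le C\tau_n,\qquad|\zeta_k^n-e^{i\omega_kt_n}\zeta_k^*|\le C(D_n+\tau_n).\tag{3.6}$$

With $\theta_k=\arg\zeta_k^*$ and $V^*=\lim V(X^n)$, this gives

$$f(X^n)=V^*-\sum_k\nu_k|\zeta_k^*|\big(1-\cos(\theta_k+\omega_kt_n)\big)+O(D_n+\tau_n).$$

We must have $V^*\le0$. Otherwise, by Kronecker's theorem, $f\ge V^*/2$ on infinitely many disjoint time intervals of a fixed length. By (3.5), each sufficiently late one would contribute a fixed positive amount to the convergent series $\sum\pi_j$.

Writing $\varrho(t)=|\theta+t\omega|$, we conclude that

$$f(X^n)\le C(D_n+\tau_n)-c\varrho(t_n)^2,\qquad V(X^{n_0})\le C(D_{n_0}+\tau_{n_0}).\tag{3.7}$$

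In particular, $\tau_{n_0}\le c\delta\le D_{n_0}\le C\delta$ for small $\kappa$.

*Step 4. The drift is slow.* Suppose that $n\ge n_0$, $s^n=0$ and $\tau_n\le D:=D_n$. For $j\ge n$ we have $a_j\le\sqrt D$, so (3.7) gives

$$f(X^j)\le CD-c\varrho(t)^2\qquad\text{for }t\in[t_j,t_{j+1}].$$

If $j>n$ and $s^j>0$, let $l\ge n$ be the last index before $j$ with $s^l=0$. By (3.5),

$$0<s^j\le\int_{t_l}^{t_j}\big(CD-c\varrho(t)^2\big)\,dt.$$

The mean of $\varrho^2$ over an interval of length $T$ is at least $c\min(T,1)^2$, as one sees from the first angle alone. Since $D\le C\delta$ is small, it follows that $t_j-t_l\le C\sqrt D$ and $s^j\le CD^{3/2}$. It also follows that $\varrho\le C\sqrt D$ somewhere on $[t_l,t_j]$, and hence everywhere on $[t_j,t_{j+1}]$.

This has two consequences. First, every unit interval beyond $t_n$ contains some $t_k$ with $s^k=0$. Second, by Proposition 2.3,

$$D_n-D_k\le C(t_k-t_n)D^{(d+3)/2}\qquad\text{whenever }t_k-t_n\ge CD^{-d/2}.$$

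Now $(d+3)/2=1+m/2$ and $d<m$. Choose a small constant $c_1$, and then $\delta$ small. We obtain an index $n'$ with

$$s^{n'}=0,\qquad c_1D^{-m/2}\le t_{n'}-t_n\le c_1D^{-m/2}+1,\qquad D_{n'}\ge D/2.$$

In particular, $D_{n'}\ge\frac12(c_1/t_{n'})^{2/m}$. By hypothesis,

$$\tau_j\le C\kappa^{2/m}t_j^{-2/m},\qquad j\ge n_0.\tag{3.8}$$

So $\tau_{n'}\le D_{n'}$ once $\kappa$ is small, uniformly in $n'$, and the argument can be repeated.

Starting from $n_0$, we get $n_0<n_1<\cdots$. We have $D_n\ge c\delta$ for $n_0\le n\le n_1$. For $n_i\le n\le n_{i+1}$ with $i\ge1$, we have $D_n\ge D_{n_i}/2\ge ct_n^{-2/m}$. For small $\kappa$, (3.6) and (3.8) give the same bounds for $\xi^*-\xi^n$, with smaller constants.

Finally, $\xi^{j+1}\ge(1-\alpha_j\varepsilon_j)\xi^j$ for all $j$. So for $n<n_0$,

$$\xi^n\le\xi^{n_0}+\sum_{j<n_0}\alpha_j\varepsilon_j\xi^j.$$

These $\xi^j$ are uniformly bounded, and for each fixed $j$ they tend to zero with $\kappa$, uniformly in $\rho$. The last sum therefore tends to zero. Hence $\xi^n<\xi^*$ for $n<n_0$ as well, when $\kappa$ is small. Fixing such a $\kappa$, we obtain (3.2). ▮

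The second term of (1.2) is easier to realize.

**3.3. Proposition.** *Let $N\ge3$ and $\alpha_n\le\varepsilon_n$ for all $n$. There is a solvable monotone problem of order $N$ with rational data such that $\|y^n-y^*\|\ge c\bar\tau_n$ for $x^0=0$.*

*Proof.* Use Lemma 3.1 with $k=1$, $b=1$, $L=0$ and a small rational $\kappa$. By induction, $s^j=0$ and $X^{j+1}=(1-\alpha_j\varepsilon_j)X^j\ge3/2$ for $j\ge n_0$. So $X^j-\lim_lX^l\ge\frac34\tau_j$ for these $j$, and this coordinate of $y^n-y^*$ is at least $\frac34\bar\tau_n-C/S_n$.

Adjoin an independent scalar problem with $F(x)=\kappa(x-1)$. Its iterates lie in $[0,1]$, the first is less than $1$, and its only solution is $1$. The error in this coordinate is therefore at least $c/S_n$. The two estimates together prove the claim. ▮

We now show that the arithmetic hypothesis of Theorem 2.7 cannot be dropped in any dimension $N\ge5$.

**3.4. Theorem.** *Suppose that $\tau_n=O(S_n^{-3})$, and let $\psi_n>0$ be any sequence tending to zero. There are a solvable problem with real skew-symmetric $M$ of order five, and a point $x^0\ge0$, such that $\|y^n-y^*\|\ge\psi_n$ for infinitely many $n$. In order six the same is possible with $x^0=0$.*

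*Proof.* Starting from $Q_1=3$, choose alternately increasing indices $l_j$ and powers $Q_{j+1}$ of $3$ such that

$$\psi_{l_j}+1/S_{l_j}\le Q_j^{-3},\qquad Q_{j+1}\ge\max\{Q_j^3,\ Q_j(S_{l_j}+4)\}.\tag{3.9}$$

Put $\omega_1=1$ and $\omega_2=\sum_j1/Q_j$. There are integers $0<Q_j'<Q_j$ with

$$0<Q_j\omega_2-Q_j'\le2Q_j/Q_{j+1}.$$

In particular, $\omega_2$ is irrational. Let $\varrho_0(t)=|(t,\pi+\omega_2t)|$ on $\mathbb T^2$. Since $Q_j$ is odd, the number $Q_j(\pi+\omega_2t)-Q_j't$ is at distance at least $\pi-2$ from $2\pi\mathbb Z$ when $0\le t\le Q_{j+1}/Q_j$. Hence

$$\varrho_0(t)\ge\frac1{2Q_j}\qquad\text{for }0\le t\le Q_{j+1}/Q_j.\tag{3.10}$$

Given $t\ge1$, the least $j$ to which (3.10) applies has $Q_j\le3t^{3/2}$. So $\varrho_0(t)^2\ge t^{-3}/36$ for $t\ge1$.

In $\mathbb R^5$ take orthonormal coordinates $(\zeta_1,\zeta_2,\xi)\in\mathbb C^2\times\mathbb R$, centred at $z=(2/\sqrt3,10,10,10,10)$, such that

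$$f(X):=-\sqrt3X_1=\operatorname{Re}\zeta_1+\operatorname{Re}\zeta_2-\xi-2.$$

Put $V=|\zeta_1|+|\zeta_2|-\xi-2$. Let $L(X)$ be the vector with components $(-i\omega_1\zeta_1,-i\omega_2\zeta_2,0)$, and let $F=\kappa L$. Then $z$ is a solution. Fix a small $\delta>0$. For $\varphi\in[0,4\pi]$, let $X(\varphi)>0$ be the point with coordinates $(-1,e^{i\varphi},-\delta)$.

Let $\eta$ be small compared with $\delta$. We arrange that, for some $n_0$ independent of $\varphi$, the iterate $X^{n_0}$ is continuous in $\varphi$ and

$$\|X^{n_0}-X(\varphi)\|\le\eta,\qquad\tau_j\le\eta(1+t_j)^{-3}\quad(j\ge n_0).\tag{3.11}$$

The second condition holds when $n_0$ is large and $\kappa$ is small, because $\tau_j(1+t_j)^3\le4\tau_{n_0}+C\kappa^3$. For the first, fix such an $n_0$, take

$$x^0=X(\varphi)\Big/\prod_{0\le j<n_0}(1-\alpha_j\varepsilon_j),$$

and decrease $\kappa$.

The free motion from $X(\varphi)$, with $\xi$ raised to $0$, stays in the orthant. By Proposition 2.1, the iterates after $n_0$ stay within $C\delta$ of it. So the projection acts only on $X_1$. Thus (3.4) holds with $\nu_k=1$ and with numbers $\pi_j\ge0$ that vanish unless $f(X^{j+1})=0$. Formulas (3.6) and (3.7) follow as before. The inequality $V^*\le0$ now comes directly from $f(X^n)\le0$ and Kronecker's theorem. Since $V(X(\varphi))=\delta$, we get $D_{n_0}\ge c\delta$.

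By Proposition 2.1 the limits $\zeta_k^*$ are continuous in $\varphi$. They have continuous arguments

$$\theta_1=\pi-t_{n_0}+O(\delta),\qquad\theta_2=\varphi-\omega_2t_{n_0}+O(\delta).$$

The intermediate value theorem gives a $\varphi$ with $\theta_2-\omega_2\theta_1\equiv\pi\pmod{2\pi}$. For this $\varphi$ we have $\varrho(t)=\varrho_0(t+\theta_1)$. Put

$$r_n=\min\{\varrho_0(t):1\le t\le t_n+4\}.$$

This sequence is bounded and nonincreasing. For $n\ge n_0$ we have $\varrho(t_n)\ge r_n$ and, by (3.11), $\tau_n\le C\eta r_n^2$.

Let $n>n_0$. If $\pi_{n-1}>0$, then $f(X^n)=0$, and (3.7) gives $D_n\ge cr_n^2$. If $\pi_{n-1}=0$, then $D_n=D_{n-1}$. By induction, $D_n\ge c\delta r_n^2$ for all $n\ge n_0$. For small $\eta$, (3.6) gives a bound of the same form for $\xi^*-\xi^n$. Fixing all the parameters and averaging, we obtain

$$\|y^n-y^*\|\ge cr_n^2-C/S_n .$$

At $n=l_j$, (3.9) and (3.10) show that the right side is at least $cQ_j^{-2}-CQ_j^{-3}$. This exceeds $\psi_{l_j}$ for large $j$.

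For order six use (3.1) with the same $L$ and with $b=X(\varphi)/2$. For small $\kappa$ and $\mu$, Lemma 3.1 gives $s^{n_0}=0$ and (3.11), with $\kappa\mu$ in the role of $\kappa$. The subsequent five-dimensional iterates, and the point $z$, lie within distance $4$ of $2b$, while $\|b\|>9$. Hence $\langle b,X\rangle>\|b\|^2$ at all these points. So $(z,0)$ is a solution, $s$ remains zero, and the preceding argument applies. ▮

## § 4. Application to the Choice of Parameters

Long steps reduce the first term of (1.2) and enlarge the second. Our bounds locate the best compromise.

**4.1. Theorem.** *Let $N\ge4$ and $\kappa_N=1/(m+1)$.*

(a) *Let $\alpha_n=(n+k)^{-(1+\kappa_N)/2}$ and $\varepsilon_n=\alpha_n\log(n+k)$, where $k\ge3$. Every solvable monotone problem of order $N$ with algebraic $M$ satisfies*

$$\|y^n-y^*\|=O(n^{-\kappa_N}\log^2n).$$

(b) *For any admissible parameters with $\alpha_n\le\varepsilon_n$ and $\alpha_n/\varepsilon_n\to0$, there is a solvable monotone problem of order $N$ with rational data such that, for $x^0=0$,*

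$$\limsup_n\,n^{\kappa_N}\|y^n-y^*\|=\infty.$$

*Proof.* Note that $1-\kappa_N=m\kappa_N$ and $\kappa_N\le1/3$. In (a), $S_n$ has order $n^{m\kappa_N/2}$ and $\tau_n=O(n^{-\kappa_N}\log n)$. Both terms of (1.2) are then $O(n^{-\kappa_N}\log^2n)$.

In (b), if $n^{\kappa_N}\tau_n$ is unbounded, use Proposition 3.3 and $\bar\tau_n\ge\tau_n$. Otherwise

$$\sum_{j\ge n}\alpha_j^2=o(\tau_n)=o(n^{-\kappa_N}).$$

The Cauchy–Schwarz inequality on dyadic blocks gives $S_n=o(n^{m\kappa_N/2})$. Thus $n^{\kappa_N}S_n^{-2/m}\to\infty$. In particular $\tau_n=O(S_n^{-2/m})$, and Theorem 3.2 supplies the problem. ▮

**4.2. Remarks.** 1. In Theorem 2.7, algebraicity is used only through (2.1), which holds for almost every $\omega$. No arithmetic condition is imposed on $q$ or $x^0$. The constant in Schmidt's theorem is ineffective, so our proof gives no effective constant in (1.2).

2. The shift of the index in [Subramanian, 1986] depends on $\|M\|$, and is constant for all sufficiently small $\|M\|$. In every example above $\|M\|$ can be taken arbitrarily small. The examples with $x^0=0$ therefore apply to that iteration as stated there. We do not know whether Theorem 3.4 holds in order five with $x^0=0$.

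3. The slow motion takes place along $\bar S$. If the solution is unique, Theorem 2.7 gives $\|y^n-y^*\|=O(1/S_n)$ for every real positive semidefinite $M$. Our lower bounds concern the iteration (1.1) only. The extragradient method, for instance, converges linearly on the same problems [Tseng, 1995].
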